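\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\poly}{poly}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\SETH}{\mathsf{SETH}}

\title{The complexity of non-stationary reinforcement learning,\\
assuming only that PSPACE is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long does it take to bring the value of a Markov decision process up to date
after one transition has changed? The known answer, almost as long as the number
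of states, rests on the strong exponential time hypothesis, whose refutation was
announced in 2026. We derive such a bound from the assumption
$\BPP\neq\PSPACE$ alone, for every agent whose memory is polynomially smaller
than the process. With $S$ states and $A$ actions, no algorithm that retains
$S^{1-\eps}A$ words can approximate the optimal average reward to within $1/3$
in amortized time $S^{1-\eps}$ per change. With two actions, this matches the
cost of solving our instances from scratch, and against deterministic worst-case
algorithms $\cP\neq\NP$ suffices. The proof repeatedly runs the algorithm on a
process that simulates the algorithm itself.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) seeks a good policy in a Markov decision process
(MDP), and in many applications the process does not stay fixed. Coping with its
changes is known as continual or \emph{non-stationary RL} (NSRL); see
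\cite{KRRP22} for a survey. The basic computational question is whether an agent
that has solved an MDP can absorb a small change faster than it could solve the
MDP again.

Papadimitriou and Peng \cite{PP23} gave evidence that it cannot. Assuming the
strong exponential time hypothesis ($\SETH$), they showed that maintaining the
optimal value takes time almost linear in the number of state-action pairs, even
when each change alters only two transition probabilities. They conjectured that
a similar negative result holds under function approximation. In October 2026, a
refutation of the exponential time hypothesis, and hence of $\SETH$, was
announced \cite{Ope26}; see also \cite{MIT26}. This leaves their lower bound,
like many others for dynamic problems, without a basis. One could substitute
another conjecture asserting that some known exponent is optimal, but it might
meet the same fate. It would be far better to derive the exponent from a
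qualitative assumption such as $\cP\neq\NP$.

\emph{We show that this can be done for every agent whose memory is polynomially
smaller than its environment.} This is the situation that motivates function
approximation: the agent keeps a network, a replay buffer or some other summary
that is much smaller than the MDP. We put no restriction on the form of the
summary. The agent may also preprocess the MDP for any polynomial time, and may
look up any entry of the current MDP whenever it likes.

Our main result, Theorem~\ref{thm:main}, concerns MDPs with $S$ states and $A$
actions. If an algorithm retains $S^{1-\eps}A$ words, spends amortized time
$S^{1-\eps}$ per change, and tells optimal average reward $1$ from optimal
average reward $0$, then all of $\PSPACE$ can be decided in randomized
polynomial time. Two choices of $A$ illustrate the statement.
\begin{itemize}
\item With $A=2$, our instances can be solved from scratch in time $O(S)$. So a
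summary of size $S^{0.99}$ gives no polynomial advantage over restarting.
\item With $A=S^{0.02}$, the agent may retain $S^{1.01}$ words, more than enough
for the value and the best action of every state. It still needs time
$S^{1-o(1)}$ per change.
\end{itemize}
The same bound holds for exact discounted values, and for approximate values of
two-player games with horizon $O(S)$. We know of no earlier derivation of an
optimal polynomial exponent for update time from $\cP\neq\NP$ or from the
hardness of $\PSPACE$.

The theorem does not contain the statement of \cite{PP23}, which allows unbounded
memory and has a constant gap at a short horizon. Our constant gap appears only
at exponentially long horizons. For short horizons we give a weaker trade-off
between memory and time (Theorem~\ref{thm:short}). It is unconditional, and it
restores the bound of \cite{PP23} for two actions, logarithmic horizon and
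memory $S^{o(1)}$.

\subsection*{Related work}

Polynomial lower bounds for dynamic problems are usually derived from
quantitative conjectures \cite{AV14,HKNS15}. A recent example close to ours is
the $\SETH$-based bound for dynamic circuit evaluation in \cite{MP26}.
Unconditional bounds for one-bit answers and unrestricted memory have reached
only $(\log n/\log\log n)^2$ \cite{Ko26}. If a data structure reads its raw input
of size $n$ and keeps $M$ extra bits, counting arguments give time about $n/M$
\cite{Yao90,NRS99,GM07}. Such bounds say nothing once memory and time both
exceed $\sqrt n$, and in several settings improving them would imply new circuit
lower bounds \cite{CK19,Vio19}. Theorem~\ref{thm:main} covers memory and time
that are both $n^{1-\eps}$.

The closest precedents for our method are the self-improvement theorems of
Salamon and Wehar \cite{SW22} and Williams \cite{Wil24}. They apply a hypothetical
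almost linear time algorithm for a circuit problem to a circuit that simulates
that algorithm, and obtain subexponential algorithms for satisfiability. The
instance grows by a polynomial factor at every application, and the algorithm
must have an efficient simulation by ordinary circuits, which is not known for
random access machines. In our argument the instance does not grow at all, so we
can iterate polynomially many times and reach polynomial time.

We also use three known tools. Heath, Kolesnikov and Ostrovsky \cite{HKO23} and
Heath \cite{Hea23} showed that circuits with cycles simulate random access
machines with polylogarithmic overhead. Papadimitriou and Tsitsiklis \cite{PT87}
encoded gates as choice and chance states of an MDP. Impagliazzo and Wigderson
\cite{IW01} and Trevisan and Vadhan \cite{TV07} built programs level by level
using downward self-reducibility and self-correction.

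\subsection*{A brief overview of the main result}

Take $A=2$, ignore small factors, and suppose that a fast NSRL algorithm exists.
We first turn any program $\Pi$ of size and running time at most $S$ into an MDP
with $S$ states. The input of $\Pi$ is set by a few updates, and the value of the
MDP is the output of $\Pi$. Each entry of the MDP can be computed quickly from
the text of $\Pi$.

We let the NSRL algorithm preprocess this MDP, and append its memory to the text
of $\Pi$. The result is a new program for the same function. It feeds its input
to the NSRL algorithm and answers the algorithm's lookups from the text of $\Pi$.
\emph{The new program reads $\Pi$ but never runs it.} Its running time is
therefore $S^{1-\eps}$, and its size has grown only by an \emph{additive}
$S^{1-\eps}$.

A program that calls the new program twice is again within the budget $S$, so we
can speed it up in turn. Each round doubles the amount of computation
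represented, and there is room for about $S^{\eps}$ rounds. That is enough to
evaluate a quantified Boolean formula of size $S^{\Omega(\eps)}$ in time
$\poly(S)$.

An amortized algorithm may be slow on particular inputs. To handle this, we feed
it random inputs and copy its memory at a random moment. The copy is fast and
correct on most inputs. All our functions are low-degree polynomials, so this
suffices to evaluate them everywhere.

\section{Preliminary Definitions}

An MDP has $S$ states, $A$ actions, an initial state $\sinit$, rewards
$r(s,a)\in[0,1]$ and transition distributions $P(s,a)$, which are the same at
every step. We assume $2\le A\le S^{O(1)}$. Each $P(s,a)$ is a list of
$O(\log S)$ states with rational probabilities of $O(\log S)$ bits. Let $V_H^*$
be the largest expected total reward in $H$ steps from $\sinit$. The
\emph{optimal average reward} is $V^*=\lim_{H\to\infty}V_H^*/H$. Logarithms are
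to base two.

\paragraph{Updates.}
We use the elementary updates of \cite{PP23}. An update names a pair $(s,a)$ and
two states, and moves the mass that $P(s,a)$ puts on the first state to the
second. The updates arrive one per round.

\paragraph{Algorithms.}
An algorithm is a randomized random access machine (RAM) with words of
$O(\log S)$ bits. It can look up $r(s,a)$ and $P(s,a)$ in the current MDP, and
the MDP does not count towards its memory. It preprocesses the initial MDP in
time $\poly(S)$ and is then told the updates one by one. It gives an answer after
the preprocessing and after every update. We say that it has \emph{memory} $M$
and \emph{update time} $t$ if, for some polynomial $T=T(S)\ge S$, the following
hold on every fixed sequence of at most $T$ updates.
\begin{itemize}
\item Between rounds, the state of the algorithm consists of $M$ words. Scratch
space during the preprocessing or within a round is unrestricted.
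\item The expected total time spent on the updates is at most $Tt$.
\item Each answer is correct with probability at least $2/3$.
\end{itemize}

\begin{remark}
These requirements are weak. The adversary is oblivious, and the time may be
amortized over any polynomial number of rounds. The model includes every method
whose function approximator and other stored data fit in $M$ words. We do not
assume that the approximator can represent the optimal value function.
\end{remark}

\section{Hardness of NSRL}
\label{sec:hard}

\begin{theorem}[Main result]
\label{thm:main}
Fix $\eps\in(0,1)$ and a polynomial-time computable function $A=A(S)$ with
$2\le A\le S^{O(1)}$. Unless $\BPP=\PSPACE$, no algorithm with memory
$S^{1-\eps}A$ and update time $S^{1-\eps}$ can tell, in each round, which of the
following two cases holds:
\begin{itemize}
\item some policy earns reward $1$ at every step, so that $V^*=1$;
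\item the expected total reward of all policies is bounded, so that $V^*=0$.
\end{itemize}
If $A=2$ and there is a deterministic such algorithm whose time bound holds for
every single update, then $\cP=\NP=\PSPACE$.
\end{theorem}

We start from the $\PSPACE$-complete problem of evaluating a closed quantified
Boolean formula $\Phi$. By padding, we may assume that $\Phi$ has $k$ variables
and that its quantifier-free part is a 3-CNF with at most $k$ clauses.

\begin{theorem}[Arithmetization \cite{Sha92,She92}]
\label{thm:shen}
Let $p$ be a prime and $m=k(k+1)$. There are polynomials
$f_0,\dots,f_m:\F_p^k\to\F_p$ of total degree at most $3k$ such that:
\begin{itemize}
\item $f_0(y)$ can be computed from $\Phi$ and $y$ in time $\poly(k,\log p)$;
\item $f_{j+1}(y)$ can be computed in time $\poly(k,\log p)$ with two
evaluations of $f_j$;
\item $f_m$ is the constant $1$ if $\Phi$ is true, and the constant $0$
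otherwise.
\end{itemize}
\end{theorem}

For reference, $f_0$ is the product of the cubic polynomials of the clauses. The
quantifiers are removed from the inside out. Before each removal, each of the $k$
variables is linearized by $f\mapsto(1-y_i)f|_{y_i=0}+y_if|_{y_i=1}$, which does
not raise the total degree. Then $\forall y_i$ is removed by
$f\mapsto f|_{y_i=0}\,f|_{y_i=1}$, and $\exists y_i$ by
$f\mapsto1-(1-f|_{y_i=0})(1-f|_{y_i=1})$.

\subsection{Construction of a hard instance}

We describe the MDP through a monotone circuit that may contain cycles.

\paragraph{Networks.}
A \emph{network} is a finite set of \emph{gates}, including two constants $\top$
and $\bot$. Every other gate has $A$ \emph{clauses}, and a clause is a nonempty
list of at most $\lambda=\max\{2,\lceil\log A\rceil\}$ gates. Initially only
$\top$ is \emph{lit}. A non-constant gate becomes lit as soon as each of its
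clauses contains a lit gate, and this continues until nothing changes. One
non-constant gate is the \emph{output}.

\paragraph{States and actions.}
The states of the MDP are the gates, and $\sinit$ is the output gate. The actions
at a non-constant gate are its clauses.

\paragraph{Reward.}
The reward is $0$ at $\top$ and $1$ at every other state.

\paragraph{Transitions.}
The state $\top$ is absorbing, and every action at $\bot$ leads to $\sinit$. At
any other gate, an action leads to $\sinit$ with probability $1/2$, and otherwise
to a uniformly random member of the chosen clause.

\begin{lemma}[Value of a network]
\label{lem:value}
Consider a network with $S$ gates. If the output is not lit, some policy earns
reward $1$ at every step. If it is lit, then $V_H^*\le S(2\lambda)^S$ for all $H$,
and $V_H^*<H$ for all $H\ge S$.
\end{lemma}

\begin{proof}
Every unlit non-constant gate has a clause with no lit member. If $\sinit$ is
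unlit, the policy that picks such clauses stays among unlit gates, so it never
reaches $\top$.

Suppose that $\sinit$ is lit. Every clause of a lit non-constant gate contains a
gate that was lit earlier, and that gate is the next state with probability at
least $1/(2\lambda)$. So from $\sinit$, any policy reaches $\top$ within $S-1$
transitions with probability at least $(2\lambda)^{-(S-1)}$. This gives
$V_H^*<H$ for $H\ge S$. Every state other than $\top$ moves to $\sinit$ with
probability at least $1/2$. Hence, whatever the history, the process is at $\top$
after $S$ more transitions with probability at least $(2\lambda)^{-S}$. The
expected time before absorption is therefore at most $S(2\lambda)^S$.
\end{proof}

Thus the MDP of every network falls under one of the two cases of
Theorem~\ref{thm:main}. Replacing a clause $(\top)$ by $(\bot)$, or conversely,
is one elementary update.

\paragraph{Programs.}
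Fix a universal deterministic RAM with $w$-bit words and $O(1)$ registers. It
makes at most one memory access per step, and its instructions have Boolean
circuits that can be constructed in time $\poly(w)$. A \emph{program} $\Pi$ is a
read-only table of words that holds code and data. Its \emph{size} is the number
of words. The machine runs $\Pi$ on an input $x\in\{0,1\}^q$, with a working
memory of $2^w$ words that is initially zero, and outputs a bit $\Pi(x)$.

\begin{lemma}[From programs to networks]
\label{lem:compile}
There is an absolute constant $C_0$ with the following property. Let $N$ be a
power of two with $NA\le2^w$. Let $\Pi$ be a program of size at most $NA$ that
halts within $N$ steps on all inputs. For every input $x$ and every \emph{key}
$\kappa$, a string of a fixed length $\poly(q,w)$, there is a network
$\mN(\Pi,\kappa,x)$ with at most $N(q+w)^{C_0}$ gates such that:
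\begin{enumerate}
\item[(a)] Any clause of any gate can be computed in time $\poly(q,w)$ from
$\kappa$, $x$ and read access to the table $\Pi$.
\item[(b)] Flipping one bit of $x$ changes only two clauses, each from $(\top)$
to $(\bot)$ or conversely.
\item[(c)] With probability at least $1-2^{-w}$, a uniformly random key is
\emph{good}: for all $x$, the output gate is lit if and only if $\Pi(x)=0$. If
$A=2$, every key is good.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:compile}. It follows the simulation of
\cite{HKO23,Hea23}. We give it in full because we need two further features:
the locality in (a), and room for a table that is about $A$ times larger than the
number of gates. By Lemma~\ref{lem:value}, for a good key the MDP of
$\mN(\Pi,\kappa,x)$ has $V^*=\Pi(x)$.

\subsection{Analysis}

Assume that an algorithm as in Theorem~\ref{thm:main} exists, with memory
$M=S^{1-\eps}A$ and update time $t=S^{1-\eps}$.

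\paragraph{Parameters.}
Let $D=3k$ and let $p$ be the least prime above $D+1$. Let
$q=(k+1)\lceil\log p\rceil$, so that an input $x=(y,i)$ can hold a point
$y\in\F_p^k$ and a bit position $i$. A program \emph{computes} a polynomial $f$
if on input $(y,i)$ it outputs the $i$-th bit of $f(y)$. Our programs output $0$
on malformed inputs. Set
\[
S=k^{C}\qquad\text{and}\qquad w=\lceil c_0\log S\rceil .
\]
Here the constant $c_0$ is chosen so that $SA\le2^w$ and a word of the algorithm
fits in $w$ bits. The integer $C$ is a large constant that we fix at the end. Let
$N$ be the largest power of two with $N(q+w)^{C_0}\le S$. We pad all networks to
exactly $S$ gates.

We may assume that $k$ is large in terms of $C$, so that $w\le k$. \emph{Below,
the exponent in $k^{O(1)}$ never depends on $C$.} In particular,
$N\ge S/k^{O(1)}$.

\begin{lemma}[Speed-up at an additive cost]
\label{lem:speed}
Let $\Pi$ be a program of size at most $NA$ and running time at most $N$ that
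computes a polynomial $f$ of total degree at most $D$. In expected time
$\poly(S)$ we can produce a \emph{supplement} of $(M+t)k^{O(1)}$ words such that,
with probability at least $1-\frac1{10m}$, the following holds. A fixed
deterministic procedure, given read access to $\Pi$ and the supplement, evaluates
$f$ at every point of $\F_p^k$. The procedure always halts within $t\,k^{O(1)}$
steps.
\end{lemma}

\begin{proof}
Draw a key $\kappa$. It is good except with probability $2^{-w}$, and we assume
that it is. Start $R=18w+1$ independent copies of the algorithm on the MDP of
$\mN(\Pi,\kappa,0^q)$. Give all copies the same updates and take the majority of
their answers. By Hoeffding's inequality, the majority is wrong in any given
round with probability at most $2^{-w}$.

A \emph{call} at $y\in\F_p^k$ sets $x$ to $(y,i)$ for each
$i=1,\dots,\lceil\log p\rceil$ in turn, and records the current answer each time.
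By Lemma~\ref{lem:compile}(b), a call takes at most $u=2q\lceil\log p\rceil$
updates. If the recorded answers are correct, they are the bits of $f(y)$.

\emph{Step 1: a random snapshot.}
Let $J=\lfloor T/u\rfloor\ge T/(2u)$. Consider the calls at independent uniform
points $y_1,\dots,y_J$. They form a sequence of at most $T$ updates that does not
depend on the coins of the algorithm. Draw $\tau$ uniformly from $\{1,\dots,J\}$
and perform the first $\tau-1$ calls. The \emph{snapshot} consists of the
memories of the $R$ copies at that moment, the current $x$, and the latest
answer.

The expected time that the copies spend on call $\tau$ is at most
$RTt/J\le2uRt$. Let
\[
\Lambda=400(D+1)m\qquad\text{and}\qquad t'=2uRt\Lambda=t\,k^{O(1)}.
\]
Say that a call \emph{fails} if the copies need more than $t'$ steps or return a
wrong value. By Markov's inequality, call $\tau$ fails with probability at most
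$1/\Lambda+\lceil\log p\rceil2^{-w}\le2/\Lambda$.

The point $y_\tau$ and the coins of that call are independent of the snapshot.
We can therefore apply Markov's inequality again, over the choice of the
snapshot. Except with probability $20(D+1)/\Lambda=\frac1{20m}$, the snapshot
satisfies
\begin{equation}
\label{eq:snap}
\Pr_{y,\ \mathrm{coins}}
\bigl[\text{the call at $y$, started from the snapshot, fails}\bigr]
\le\frac1{10(D+1)},
\end{equation}
where $y$ is uniform in $\F_p^k$. Assume that \eqref{eq:snap} holds.

\emph{Step 2: from most points to all points.}
We use the self-correction of \cite{BF90,Lip91}. A \emph{trial} at $y$ draws a
uniform $z\in\F_p^k$ and makes calls at $y+\alpha z$ for $\alpha=1,\dots,D+1$.
Each call starts from the same snapshot and is cut off after $t'$ steps. The
trial interpolates a polynomial of degree at most $D$ in $\alpha$ and returns its
value at $0$. Each point $y+\alpha z$ is uniform, so by \eqref{eq:snap} the trial
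returns $f(y)$ with probability at least $9/10$.

The majority of $4(q+w)$ independent trials is wrong with probability at most
$2^{-q-w}$. There are at most $2^q$ points $y$. So, except with probability
$2^{-w}$, a single random choice of the directions and coins for these trials
works for all $y$ at once.

\emph{Step 3: the costs.}
The supplement consists of the parameters, the key, the snapshot, and these
directions and coins. It has $RM+t\,k^{O(1)}$ words. The procedure simulates the
trials. It reads the memories of the copies directly from the snapshot, and keeps
their writes in a search tree that it discards after each call. When a copy looks
up an entry of the MDP, the procedure computes that entry by
Lemma~\ref{lem:compile}(a). Each simulated step thus costs $k^{O(1)}$, whatever
the running time of $\Pi$, and the total is $t\,k^{O(1)}$.

The three failure probabilities add up to at most
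$\frac1{20m}+2\cdot2^{-w}\le\frac1{10m}$. Producing the supplement takes $R$
preprocessings and at most $T$ updates for each copy, which is expected time
$\poly(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\Phi$, we build programs $\Pi_0,\dots,\Pi_m$ such that $\Pi_j$ computes the
polynomial $f_j$ of Theorem~\ref{thm:shen}. The program $\Pi_0$ evaluates $f_0$
directly.

Given $\Pi_j$, apply Lemma~\ref{lem:speed} to it with fresh randomness. The table
$\Pi_{j+1}$ has three parts: a header of $k^{O(1)}$ words with its code, $\Phi$
and $j$; the supplement; and one copy of the table $\Pi_j$. The code obtains two
values of $f_j$ by the procedure of Lemma~\ref{lem:speed} and combines them into
a value of $f_{j+1}$. There is therefore a constant $C_1$, independent of $C$ and
of $j$, such that
\[
\mathrm{time}(\Pi_{j+1})\le S^{1-\eps}k^{C_1},\qquad
\mathrm{size}(\Pi_{j+1})\le\mathrm{size}(\Pi_j)+S^{1-\eps}A\,k^{C_1},
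\]
and such that $\Pi_0$ has size and running time at most $k^{C_1}$.

Since $N\ge S/k^{O(1)}$ and $S^\eps=k^{C\eps}$, we can fix $C$ so large that
\[
(m+1)\,S^{1-\eps}k^{C_1}\le N .
\]
By induction, every $\Pi_j$ with $j\le m$ then has running time at most $N$ and
size at most $(j+1)S^{1-\eps}Ak^{C_1}\le NA$. So Lemma~\ref{lem:speed} applies at
every level, always with the same number of states $S$.

With probability at least $9/10$ all $m$ applications succeed, and then one run
of $\Pi_m$ decides $\Phi$. The expected total time is $m\cdot\poly(S)=\poly(k)$.
This time bound holds even after a failed application, because every network
gives an MDP on which the guarantees of the algorithm apply. Stopping at ten
times the bound leaves success probability at least $4/5$. Hence
$\PSPACE=\BPP$.

Finally, let $A=2$ and let the algorithm be deterministic with worst-case update
time $t$. Every key is good. Take as snapshot the state right after the
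preprocessing. Every call from it is correct and takes at most $ut$ steps, so no
random choices are needed. The construction is then deterministic, and
$\PSPACE=\cP$.
\end{proof}

\begin{remark}[Other objectives]
The proof uses the algorithm only to learn whether the output gate is lit. So
Theorem~\ref{thm:main} also holds for the following tasks.
\begin{itemize}
\item Maintaining the exact value for a fixed discount factor $\gamma\in(0,1)$,
or for a horizon $H\ge S$. This value is $1/(1-\gamma)$, respectively $H$,
exactly when the output is unlit.
\item Maintaining a $\frac13$-optimal first action for average reward. Add a new
initial state with a choice between $\sinit$ and an absorbing state of reward
$1/2$.
\item Telling value $H$ from value at most $H/100$ in a turn-based zero-sum game
with horizon $H=100S$. Replace each random transition by an opponent's choice of
a member of the clause.
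\end{itemize}
\end{remark}

\begin{remark}[Unbounded preprocessing]
If the preprocessing time and $T$ are unrestricted, the proof gives
$\PSPACE\subseteq\cP/\poly$. For each input length, a language in $\PSPACE$ is
defined by a quantified formula of polynomial size with free variables. Leave
these variables unquantified, and use the last program as advice.
\end{remark}

\section{Short horizons}
\label{sec:short}

The MDPs of Section~\ref{sec:hard} may take exponentially many steps to reach
$\top$. For a constant gap at a short horizon, we can prove only a product
trade-off. It needs no complexity assumption.

\begin{theorem}[Unconditional trade-off]
\label{thm:short}
Consider deterministic MDPs with $S$ states, two actions and horizon
$H=2\lceil\log S\rceil$. If an algorithm with memory $M\ge1$ and update time
$t\ge1$ tells $V_H^*\ge H/2$ from $V_H^*=0$ in each round, then
$Mt\ge S/(\log S)^{O(1)}$.
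\end{theorem}

In particular, memory $S^{o(1)}$ forces update time $(SAH)^{1-o(1)}$. The proof,
in Appendix~\ref{app:short}, combines the random snapshot with a classical
encoding argument in the style of \cite{Yao90}.

\section{Discussion}

Unless $\PSPACE$ is easy, an agent that is much smaller than its environment
cannot in general gain a polynomial factor over restarting. The memory bound
enters the proof in one place: it lets the environment hold polynomially many
snapshots of the agent.

Two questions remain open. Does the hardness of $\PSPACE$ give a polynomial lower
bound when the agent may be larger than the MDP? And does
Theorem~\ref{thm:main} hold with a constant gap at a short horizon? Our method
would need a short-horizon MDP whose approximate value simulates a sequential
computation of almost the same size, and we do not know how to build one.

\appendix

\section{Missing proof from Section~\ref{sec:hard}}
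\label{app:compile}

We prove Lemma~\ref{lem:compile} in three steps. We simulate the program by a
machine that reads each cell at most once, route the requests of that machine by
fixed rules, and turn the rules into gates.

\subsection{A read-once machine}

A \emph{read-once machine} runs for $L$ steps, where $L$ is a power of two. It
passes through configurations $\sigma_0,\dots,\sigma_L$ of $W$ bits each, and
outputs the first bit of $\sigma_L$. It has cells with addresses
$0,\dots,4L-1$. Cell $j<L$ is a \emph{history cell} and holds $\sigma_j$. Every
other cell is a \emph{table cell} and holds $A$ fixed words.

In step $i$, for $0\le i<L$, the machine computes from $\sigma_i$ a
\emph{request}, which consists of an address and a row $r\in\{0,\dots,A-1\}$. The
\emph{answer} is the content of the history cell, or word $r$ of the table cell.
The machine computes $\sigma_{i+1}$ from $\sigma_i$ and the answer. Both
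computations are given by Boolean circuits that do not depend on $i$. A run is
\emph{legal} if no address is requested twice, and history cell $j$ is requested
only in a step $i\ge j$.

\begin{lemma}
\label{lem:once}
Let $\Pi$ be as in Lemma~\ref{lem:compile}. There is a read-once machine with
$L=O(N(q+w))$ and $W=\poly(q,w)$ such that:
\begin{itemize}
\item its circuits can be constructed in time $\poly(q,w)$, and $\sigma_0$
consists of $x$, a key $\kappa$ and zeros;
\item any word of any table cell can be computed in time $\poly(q,w)$ from
$\kappa$ and read access to $\Pi$;
\item with probability at least $1-2^{-w}$ over $\kappa$, and always if $A=2$,
the run on every $x$ is legal and outputs $\Pi(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
The configuration holds $x$, $\kappa$, the step number, the registers of the RAM
and a buffer of $\poly(q,w)$ bits. Cell $L+i$ holds zeros, and the machine
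requests it in step $i$ if it needs nothing else.

\emph{Writable memory.}
We store an array with $O(w)$-bit indices as a binary trie of depth $O(w)$, in
which a null pointer stands for an all-zero subtree. The machine creates a node
by placing it in a designated field of its current configuration $\sigma_j$, and
$j$ is then the pointer to that node. The configuration holds the pointer to the
root. To read or write an entry, the machine loads the path from the root to that
entry into its buffer. It then creates fresh copies of the nodes of the path,
from the bottom up. The old copies are no longer reachable from the root, so they
are never requested again. One access takes $O(w)$ steps. This array holds the
working memory of the RAM, and also the cache and counters used next.

\emph{The table.}
Pad $\Pi$ with zeros and view it as an $A\times N$ array $\Pi[r,c]$. Let
$K=q+2w+1$. The key lists the coefficients of a polynomial of degree less than
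$K$ over $\F_{2^w}$; this field can be constructed in time $\poly(w)$
\cite{Sho90}. Let $g(r)$ consist of the last $\log N$ bits of the value of this
polynomial at $r$. For a random key, the values $g(0),\dots,g(A-1)$ are uniform
and $K$-wise independent.

For $0\le b<N$, \emph{bucket} $b$ is the list of $A$ words whose word $r$ is
$\Pi[r,b\oplus g(r)]$. We place $K$ copies of each bucket in the cells
$2L,\dots,2L+NK-1$ and fill the remaining table cells with zeros. To read
$\Pi[r,c]$, the machine first consults a cache of the entries read so far. If the
entry is new, it requests row $r$ from the next unused copy of bucket
$c\oplus g(r)$, advances the counter of that bucket, and caches the answer. Some
$L=O(N(q+w))$ provides enough steps and enough cells.

The simulation is legal and correct unless a bucket runs out of copies. Fix $x$,
and let $E$ be the set of entries that $\Pi$ reads on $x$. This set does not
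depend on $\kappa$, and $|E|\le N$. Bucket $b$ is needed $\sum_r I_r$ times,
where $I_r$ indicates that $(r,b\oplus g(r))\in E$. If $A=2$, this number is at
most $2<K$. In general the $I_r$ are $K$-wise independent and
$\sum_r\mathbb{E}[I_r]=|E|/N\le1$. Hence
\[
\Pr\Bigl[\sum_rI_r\ge K\Bigr]
\le\sum_{r_1<\dots<r_K}\ \prod_{i=1}^K\mathbb{E}[I_{r_i}]
\le\frac1{K!}\le2^{-q-2w}.
\]
A union bound over the $2^q$ inputs and the $N\le2^w$ buckets finishes the proof.
\end{proof}

\subsection{Routing the requests}

We next use \emph{registers} of $\poly(q,w)$ bits, each of which is either blank
or filled. A \emph{rule} has at most two source registers, a condition on their
contents, and a target register. It \emph{applies} if its sources are filled and
the condition holds, and it then prescribes a value for the target.

Take the complete binary tree whose leaves are the $4L$ addresses. A node $v$ of
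height $h$ has request registers $X_v[i]$ and answer registers $Y_v[i]$ for
$0\le i<2^h$. There are also registers $\Sigma_0,\dots,\Sigma_L$, and $\Sigma_0$
is filled with $\sigma_0$ from the start. Rules that would mention an index out
of range are omitted.

\paragraph{The root.}
For $i<L$, one rule computes the request $X_{\rm root}[i]$ from $\Sigma_i$.
Another computes $\Sigma_{i+1}$ from $\Sigma_i$ and $Y_{\rm root}[i]$.

\paragraph{Leaves.}
If $v$ is history cell $j$, a rule with sources $X_v[0]$ and $\Sigma_j$ copies
$\Sigma_j$ to $Y_v[0]$. If $v$ is a table cell, a \emph{lookup rule} with source
$X_v[0]$ sets $Y_v[0]$ to the requested word.

\paragraph{Internal nodes.}
Let $v$ have height $h\ge1$ and children $v_0,v_1$. It has counters $Z_v[i]$ for
$0\le i<2^h$. Each holds a pair $(z_0,z_1)$, and $Z_v[0]=(0,0)$ from the start.
For each $b\in\{0,1\}$, the node has forward registers $F_{v,b}[\ell,j]$ and
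backward registers $B_{v,b}[\ell,j]$, for $0\le\ell\le h$ and $0\le j<2^h$. We
drop their subscripts. The rules, for $b,\beta\in\{0,1\}$, are as follows.
\begin{enumerate}
\item From $Z_v[i]$ and $X_v[i]$, compute $Z_v[i+1]$ by incrementing the count of
the child below which the requested address lies.
\item If the address in $X_v[i]$ lies below $v_b$ and $Z_v[i]=(z_0,z_1)$, set
$F[0,i]$ to the request together with its \emph{shift} $d=z_{1-b}$.
\item If bit $\ell$ of the shift in $F[\ell,j]$ is $\beta$, copy $F[\ell,j]$ to
$F[\ell+1,j-\beta2^\ell]$. Bit $0$ is the least significant.
\item Copy the request in $F[h,j]$ to $X_{v_b}[j]$.
\item Copy $Y_{v_b}[j]$ to $B[h,j]$.
\item If bit $\ell$ of the shift in $F[\ell,j]$ is $\beta$, copy
$B[\ell+1,j-\beta2^\ell]$ to $B[\ell,j]$.
\item Copy $B[0,i]$ to $Y_v[i]$.
\end{enumerate}
There are $O(L\log^2L)$ registers, and each is the target of at most two rules.

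\begin{lemma}
\label{lem:route}
For every legal run there is a filling of some of the registers, with
$\Sigma_i=\sigma_i$ for all $i$, that is
\begin{itemize}
\item \emph{closed:} the target of every rule that applies holds the prescribed
value; and
\item \emph{derivable:} it is obtained from the initially filled registers by
applying rules one at a time.
\end{itemize}
\end{lemma}

\begin{proof}
The requested addresses are distinct, so at most $2^h$ requests lie below a node
$v$ of height $h$. Number them $0,1,\dots$ in order of time. Put request $i$ in
$X_v[i]$, its answer in $Y_v[i]$, and the counts after it in $Z_v[i+1]$, if that
register exists.

Suppose that request $i$ lies below $v_b$, and let $d_i<2^h$ be the number of
earlier requests below the other child. The number of the request at $v_b$ is
then $i-d_i$. For $0\le\ell\le h$, put the request with shift $d_i$ in
$F[\ell,j_\ell(i)]$ and its answer in $B[\ell,j_\ell(i)]$, where
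\[
j_\ell(i)=i-(d_i\bmod2^\ell)=(i-d_i)+2^\ell\lfloor d_i/2^\ell\rfloor .
\]
Along the requests below $v_b$, the number $i-d_i$ strictly increases and $d_i$
does not decrease. So $j_\ell(i)$ strictly increases, and no register is given to
two requests. Leave all other registers blank, except the initially filled ones.

We have $j_0(i)=i$ and $j_h(i)=i-d_i$. Also $j_{\ell+1}(i)=j_\ell(i)-\beta2^\ell$,
where $\beta$ is bit $\ell$ of $d_i$. Every filled register of type $X$, $Y$, $F$
or $B$ belongs to exactly one request. A rule of types 2--7 that applies therefore
moves that request, or its answer, one place along its own path. The counter,
root and leaf rules agree with the run by definition. Hence the filling is
closed.

For derivability, use induction on the step $i$. Suppose that
$\Sigma_0,\dots,\Sigma_i$ have been derived, along with all registers and counters
filled for earlier steps. The request of step $i$ travels down to its leaf by
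rules 1--4, using counters that are already available. If the leaf is history
cell $j$, then $j\le i$, so $\Sigma_j$ is available too. The answer returns by
rules 5--7 and yields $\Sigma_{i+1}$.
\end{proof}

\subsection{From rules to gates}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
A gate with clauses $(a),(a')$ computes $a\wedge a'$, and a gate with the clause
$(a,a')$ computes $a\vee a'$. We pad every gate to $A$ clauses with copies of
$(\top)$.

Bit $e$ of a register $U$ gets two gates $U_e^0$ and $U_e^1$, its \emph{rails}. A
filled register is represented by lighting, for each bit, the rail of its value.
A blank register has no lit rail. Write $\mathrm{ready}(U)=U_1^0\vee U_1^1$. The
rails of an initially filled register are fixed by their first clause, which is
$(\top)$ or $(\bot)$. Each bit of $x$ occurs only once, in $\Sigma_0$, which
proves (b).

Consider a rule other than a lookup rule. Its condition and its prescribed value
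have Boolean circuits of size $\poly(q,w)$. By De Morgan's laws these become
acyclic monotone circuits on the rails of the sources, which are correct whenever
the sources are filled. The \emph{term} of the rule for the target rail
$U_e^\beta$ is the conjunction of three tests: all sources are ready, the
condition holds, and bit $e$ of the value is $\beta$.

For a lookup rule with source $X$, let $X_{(i)}$ denote bit $i$ of its row field,
and let $r_i$ denote bit $i$ of $r$. The term for $U_e^\beta$ is
\[
\mathrm{ready}(X)\ \wedge
\bigwedge_{r:\ \text{bit $e$ of word $r$ is not }\beta}\ \
\bigvee_{i=1}^{\lceil\log A\rceil}X_{(i)}^{\,1-r_i}.
\]
The large conjunction is a single gate. Its clause $r$ is the displayed
disjunction if bit $e$ of word $r$ is not $\beta$, and is $(\top)$ otherwise. If
$X$ is filled, the disjunction for $r$ says that the requested row is not $r$. So
the term is true exactly when $X$ is filled and bit $e$ of the requested word is
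$\beta$.

Every rail that is not fixed initially is the disjunction of its at most two
terms, the empty disjunction being $\bot$. The output gate is the rail saying
that the first bit of $\Sigma_L$ is $0$.

To prove (c), suppose that the run is legal and take the filling of
Lemma~\ref{lem:route}. Declare true the rails that represent it and declare the
other rails false. Evaluate the remaining gates, which form acyclic circuits over
the rails. The filling is closed, so every rail with a true term is true. The
lighting process therefore never leaves the set of true gates. The filling is
also derivable, so every true rail is eventually lit. Hence the lit rails
represent exactly this filling, and the output is lit if and only if the first
bit of $\sigma_L$ is $0$. Now (c) follows from Lemma~\ref{lem:once}.

It remains to number the gates. Name a register by its type and its indices. For
each height $h$, the pairs consisting of a node and a position at that node range
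over $4L$ values. Name a non-constant gate by the register that it serves and its
position among the $\poly(q,w)$ gates serving that register. Unused names become
gates all of whose clauses are $(\bot)$. There are
$O(L\log^2L)\cdot\poly(q,w)\le N(q+w)^{C_0}$ names. From a name we can compute,
in time $\poly(q,w)$, the at most two relevant rules, their sources and their
circuits. Clause $r$ of a lookup gate needs in addition one word of a table cell,
which Lemma~\ref{lem:once} provides. This proves (a).
\end{proof}

\section{Missing proof from Section~\ref{sec:short}}
\label{app:short}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Run $R=O(\log S)$ copies of the algorithm, so that their majority is wrong in any
given round with probability at most $1/S$. Together they retain
$\mu=O(M\log^2S)$ bits. Let $n$ be the largest power of two with $2n\le S$, and
let $B\ge2$ be the least power of two with $B\ge\mu$. If $B>n$ the theorem holds,
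so assume $B\le n$.

The MDP is a complete binary tree with $n$ leaves, rooted at $\sinit$ and padded
with unreachable states. The two actions lead to the two children, and the leaves
are absorbing. Divide the leaves into $B$ subtrees of equal size, called
\emph{blocks}, and mark one leaf in each block. Marked leaves have reward $1$ and
all other states have reward $0$. There are $(n/B)^B$ markings.

One update makes both actions of a node lead to the same child. If the path from
the root to a node $v$ is forced in this way, then $V_H^*\ge H/2$ when there is a
mark below $v$, and $V_H^*=0$ otherwise. A \emph{search} in a block forces the
path to that block, descends to its mark by testing the left child at each level,
and then undoes its updates. It takes at most $u=O(\log S)$ updates. If the
descent follows the true values, these updates depend only on the marking and the
block.

Consider $\lfloor T/u\rfloor$ such searches in independent uniform blocks, and
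take a snapshot of the memory before a uniformly random one of them. Start a
search in a uniform block from the snapshot, now following the answers of the
algorithm. As in Lemma~\ref{lem:speed}, it finds the mark within $t'=32uRt$ steps
except with probability $1/16+u/S\le1/8$, for large $S$. Fix all other randomness
so that this bound holds over a uniform marking and a uniform block. Then for at
least half of the markings, the search succeeds in at least half of the blocks.

We encode each such marking. Write down the snapshot and the set of blocks in
which the search succeeds. Run these searches in order, each from the snapshot,
and after each look up the leaf that it found. This makes at most $B(t'+1)$
lookups, which reach $b\ge B/2$ distinct marked leaves. Record which $b$ lookups
reach a marked leaf for the first time, and list the marks of the other $B-b$
blocks explicitly. A decoder can replay the searches from this information, so it
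determines the marking.

Let $\theta=2e(t'+1)B/n$. Since $\binom{B(t'+1)}{b}\le(2e(t'+1))^b$ for
$b\ge B/2$, the number of encodings is at most
\[
2^{\mu}\,2^{B}\sum_{b=B/2}^{B}\binom{B(t'+1)}{b}\Bigl(\frac nB\Bigr)^{B-b}
\le4^B\Bigl(\frac nB\Bigr)^{B}\sum_{b=B/2}^{B}\theta^b .
\]
If $\theta<1/64$, the last sum is less than $2\cdot8^{-B}$, and there are fewer
than $\frac12(n/B)^B$ encodings. This is a contradiction. Hence $\theta\ge1/64$,
which gives $Mt\ge S/(\log S)^{O(1)}$.
\end{proof}

\end{document}
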